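# Chaining by Lottery: Online Nonparametric Regression under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online nonparametric regression on individual sequences whose outcomes are observed only partially, or at a price. We show that chaining can be separated from the learning protocol: it suffices to draw one scale at random and to run, at that scale alone, any algorithm for finite classes. If this algorithm has regret $R(\log N)$ against $N$ experts, we obtain a Dudley-type bound on the expected regret in which the entropy $H$ is replaced with $R(H)$. In every memoryless feedback model, this bound is optimal up to a logarithmic factor among classes of a given entropy. For Hölder balls on $[0,1]^d$ we determine the minimax rate in every such model and attain it with an efficient algorithm. In particular, when the regularity is below $d/4$, any informative feedback gives the same rate as full information, and this threshold is sharp.

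## 1 Introduction

An environment fixes inputs $x_1,\dots,x_T\in\mathcal X$ and outcomes $y_1,\dots,y_T\in[-1,1]$ in advance. In round $t$, a forecaster sees $x_t$ and makes a possibly random prediction $\hat y_t$. It may pay a price $c_t\ge0$ for information, and it then receives some feedback about $y_t$. Its regret against a class $\mathcal F$ of functions with values in $\mathcal Y=[-\frac12,\frac12]$ is
$$\mathrm{Reg}_T(\mathcal F)=\mathbb E\sum_{t=1}^T\big[(\hat y_t-y_t)^2+c_t\big]-\inf_{f\in\mathcal F}\sum_{t=1}^T\big(f(x_t)-y_t\big)^2 .$$

When $y_t$ is revealed for free, Gaillard and Gerchinovitz (2015) built a forecaster whose regret is at most of order
$$H(\gamma)+\sqrt T\int_0^\gamma\sqrt{H(\varepsilon)}\,d\varepsilon, \tag{1}$$
where $H$ is the metric entropy of $\mathcal F$. It updates all scales in every round, using exact gradients.

We prove that neither feature is needed. Take any protocol in which regret $R(\log N)$ is achievable against $N$ experts, with $R\le T$ concave and nondecreasing. Then, in the same protocol, one can achieve
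$$\mathrm{Reg}_T(\mathcal F)\le R\big(H(\gamma)\big)+25\sqrt T\int_0^{\gamma/2}\sqrt{R\big(H(\varepsilon)\big)}\,d\varepsilon. \tag{2}$$
The bound (1) is the case $R(h)\asymp\min\{T,h\}$.

We also prove matching lower bounds. A feedback model affects the rates only through one convex function, which we call its price of information. The table lists some of the resulting minimax rates for entropy $\varepsilon^{-p}$ with $p\notin\{2,4\}$. A Hölder ball of regularity $\beta$ on $[0,1]^d$ has $p=d/\beta$. We write
$$\rho(n)=\min\{1,n^{-2/(p+2)}\}\ \text{ if }p\le4,\qquad \rho(n)=\min\{1,n^{-1/(p-1)}\}\ \text{ if }p>4 .$$

| Feedback | Worst class of entropy $\varepsilon^{-p}$ | Hölder ball |
|---|---|---|
| Full information (known) | $T^{\frac p{p+2}}+T^{1-\frac1p}$ | same |
| Paid labels, apple tasting, one-bit bandit | $T^{\frac{p+2}{p+4}}+T^{1-\frac1p}$ | same |
| Each label seen with probability $n/T$, $n\ge1$ | $Tn^{-\frac2{p+2}}+Tn^{-\frac1p}$ | $T\rho(n)+T^{1-\frac1p}$ |

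### 1.1 Why estimating the outcomes is not enough

Suppose that each label costs $1$. The usual approach is to buy each label with probability $n/T$ and to pass unbiased estimates to a full-information algorithm. For $p>2$ this gives a regret of order $n+Tn^{-1/p}$, which is at best $T^{p/(p+1)}$. By the last row of the table, no forecaster that buys labels in this way does better on the worst class. The second row is polynomially smaller for every $p>2$.

### 1.2 Turning a chain into a lottery

Chaining writes $f$ as a coarse approximation plus increments of size $\varepsilon_k\approx2^{-k}$. We write it instead as an average $f=\sum_k\lambda_kg^{(k)}$, where $g^{(k)}$ is determined by the first $k+1$ approximations of $f$. Roughly speaking, $g^{(k)}$ carries the $k$-th increment magnified by $1/\lambda_k$.

The forecaster draws $k$ with probability $\lambda_k$ and competes only against the finitely many candidates for $g^{(k)}$. Scale $k$ then contributes about $\lambda_kR(H(\varepsilon_k))$ through learning, and about $T\varepsilon_k^2/\lambda_k$ through the curvature of the loss. Balancing these two terms gives (2). Only one algorithm is ever run, so the scales never have to share feedback.

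### 1.3 Related work and contributions

**Chaining with full information.** Cesa-Bianchi and Lugosi (1999) used chaining to build a forecaster for linear losses. Rakhlin and Sridharan (2014) found the minimax rates for the square loss nonconstructively. Efficient algorithms for smoothness classes were given by Gaillard and Gerchinovitz (2015), Zadorozhnyi et al. (2021) and Liautaud et al. (2025).

**Chaining with partial feedback.** Previous constructions are tailored to one protocol: one-sided feedback (Cesa-Bianchi et al., 2017), finite-armed bandits (Foster and Krishnamurthy, 2018), or two-point feedback (Eldowa and Gaillard, 2026). They rely on loss estimates whose fluctuations shrink with the scale. Our reduction makes no use of the feedback. Label-efficient prediction and apple tasting were studied by Cesa-Bianchi et al. (2005) and Helmbold et al. (2000), and finite partial-monitoring games were classified by Bartók et al. (2014).

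**Related ideas elsewhere.** Sampling a random level of a telescoping sum is the debiasing device of Rhee and Glynn (2015). Our rounding lemma is a redundant digit expansion in the spirit of Daubechies et al. (2006). For misspecified i.i.d. regression with $p>2$, Rakhlin et al. (2017) proved an upper bound $n^{-1/p}$ and, for a particular class, a lower bound $n^{-1/(p-1)}$. Both exponents appear as exact rates in the table. The threshold $d/4$ is familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988).

**Contributions and outline.** Section 2 proves the reduction, for all smooth losses. Section 3 shows that it is optimal in every memoryless feedback model. Section 4 treats Hölder balls. The remaining proofs are in the appendix. All upper bounds concern the expected regret on sequences fixed in advance.

### 1.4 Definitions

An *expert* $g$ outputs in round $t$ a number $g_t$ that depends on $x_1,\dots,x_t$. An *$\varepsilon$-net* of $\mathcal F$ is a finite set of experts with the following property: for every $f\in\mathcal F$ and every input sequence, some member satisfies $\max_t|g_t-f(x_t)|\le\varepsilon$. A nonincreasing function $H:(0,\frac12]\to(0,\infty)$ is an *entropy bound* for $\mathcal F$ if, for each $\varepsilon$, there is an $\varepsilon$-net of size at most $e^{H(\varepsilon)}$.

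Nets in the sup norm are nets in this sense. So are the explicit expert sets of Rakhlin et al. (2010), whose log-cardinality is at most $\mathrm{fat}_{c\varepsilon}(\mathcal F)\log(CT/\varepsilon)$. Here $\mathrm{fat}$ is the sequential fat-shattering dimension and $c,C$ are universal constants. Our bounds therefore also apply to classes that are not totally bounded.

## 2 The Lottery Chaining forecaster

### 2.1 Preliminary: exact rounding from approximate values

Magnified increments could leave the prediction range. The following lemma prevents this without introducing a bias.

**Lemma 1.** *Let $1=\Lambda_0\ge\Lambda_1\ge\cdots$ tend to $0$, let $\lambda_k=\Lambda_k-\Lambda_{k+1}$, and let $0<2\varepsilon_k\le\Lambda_{k+1}$. There are maps $G_k:\mathbb R^{k+1}\to\mathcal Y$ with the following property. If $v\in\mathcal Y$ and $|\pi_k-v|\le\varepsilon_k$ for all $k$, then the numbers $g_k=G_k(\pi_0,\dots,\pi_k)$ satisfy*
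$$\sum_{k\ge0}\lambda_kg_k=v,\qquad \sum_{k\ge0}\lambda_k(g_k-v)^2\le\sum_{k:\,\Lambda_{k+1}<1}\frac{4\varepsilon_k^2}{\Lambda_{k+1}}.$$

**Proof.** Translate $\mathcal Y$ to $[0,1]$. Given $g_0,\dots,g_{k-1}$, put $s_k=\sum_{j<k}\lambda_jg_j$ and
$$[a,a+w]=[0,1]\cap\Big[\frac{\pi_k-s_k-\varepsilon_k}{\Lambda_k},\frac{\pi_k-s_k+\varepsilon_k}{\Lambda_k}\Big].$$
Set $g_k=a/(1-w)\in[0,1]$, or $g_k=0$ if the intersection is empty or $w=1$. This defines $G_k$.

Let $z_k=(v-s_k)/\Lambda_k$ and $\theta_k=\Lambda_{k+1}/\Lambda_k$, so that
$$z_k=(1-\theta_k)g_k+\theta_kz_{k+1}. \tag{3}$$
We show by induction that $z_k\in[0,1]$, starting from $z_0=v$. If $z_k\in[0,1]$, then $z_k\in[a,a+w]$. Since $w\le2\varepsilon_k/\Lambda_k\le\theta_k$,
$$[a,a+w]=(1-w)g_k+w[0,1]\subseteq(1-\theta_k)g_k+\theta_k[0,1].$$
Hence $z_{k+1}\in[0,1]$ by (3). It follows that $|v-s_k|\le\Lambda_k\to0$, which is the first claim.

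The last display also shows that $g_k\in[a,a+w]$, so $|z_k-g_k|\le2\varepsilon_k/\Lambda_k$. By (3),
$$\lambda_kg_k^2+\Lambda_{k+1}z_{k+1}^2-\Lambda_kz_k^2=\Lambda_k\frac{1-\theta_k}{\theta_k}(z_k-g_k)^2\le(1-\theta_k)\frac{4\varepsilon_k^2}{\Lambda_{k+1}}.$$
The left-hand sides sum to $\sum_k\lambda_kg_k^2-v^2$, which gives the second claim. ∎

### 2.2 The forecaster and its regret

In this subsection the environment fixes inputs $x_t$ and losses $\ell_t:\mathcal Y\to\mathbb R$ with $L$-Lipschitz derivatives. The losses need not be convex. The protocol, meaning what a forecaster may do, observe and be charged, is arbitrary. The regret is the expected total cost minus $\inf_f\sum_t\ell_t(f(x_t))$.

A *base procedure with curve $R$* provides, for each finite set $\mathcal G$ of $\mathcal Y$-valued experts, a forecaster whose regret against $\mathcal G$ is at most $R(\log|\mathcal G|)$ in every environment under consideration. We assume that $R$ is nonnegative, concave, nondecreasing, and positive on $(0,\infty)$.

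> **Algorithm 1: Lottery Chaining**
>
> **Input:** $\gamma\in(0,\frac12]$, and nets $\mathcal F^{(k)}$ at scales $\varepsilon_k=\gamma2^{-k}$ with $\log|\mathcal F^{(k)}|\le H(\varepsilon_k)$.
>
> **Initialization:** $r_k=R(H(\varepsilon_k))$, $\Lambda_0=1$, and $\Lambda_k=\min\big\{1,\ \varepsilon_k\max\{4,\sqrt{8LT/r_k}\}\big\}$ for $k\ge1$.
>
> 1. Draw one level $k\ge0$, with probability $\lambda_k=\Lambda_k-\Lambda_{k+1}$.
> 2. Form $\mathcal G^{(k)}=\{G_k(\pi^{(0)},\dots,\pi^{(k)}):\pi^{(j)}\in\mathcal F^{(j)}\}$, where $G_k$ acts round by round.
> 3. Run the base procedure on $\mathcal G^{(k)}$ for all $T$ rounds.

**Theorem 1.** *If $H$ is an entropy bound for $\mathcal F$, then Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\mathcal F)\le R\big(H(\gamma)\big)+\int_0^{\gamma/2}\Big(8R\big(H(\varepsilon)\big)+12\sqrt{LT\,R\big(H(\varepsilon)\big)}\Big)d\varepsilon .$$

For the square loss we have $L=2$. We may also take $R\le T$, because always predicting $0$ costs at most $T$. This gives (2).

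**Remark 1.** With full information, one can average the predictions of the levels with weights $\lambda_k$ instead of drawing a level. By convexity, a fixed average of ordinary exponentially weighted forecasters then achieves (1) deterministically.

**Remark 2.** The protocol need not be online. With sup-norm nets, the proof is unchanged if the cumulative loss is replaced with the risk under a distribution, and $T$ with $1$. For example, Appendix C gives an $\alpha$-differentially private base procedure, for $\alpha\le1$, with curve $\min\{1,18h/(n\alpha)\}$ from $n$ i.i.d. observations. Every class of metric entropy $O(\varepsilon^{-p})$, $p\ne2$, can therefore be learned privately with expected excess risk $O\big((n\alpha)^{-2/(p+2)}+(n\alpha)^{-1/p}\big)$, under arbitrary misspecification. The bound obtained from a single net is $(n\alpha)^{-1/(p+1)}$.

**Proof (of Theorem 1).** The $r_k$ are positive and nondecreasing, so $\Lambda_k$ is nonincreasing and tends to $0$. Moreover $\Lambda_{k+1}\ge2\varepsilon_k$, so Lemma 1 applies.

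*Part 1: the cost of rounding.* Fix the environment and $f\in\mathcal F$. In each net, choose an expert that approximates $f$ on the given inputs. Lemma 1 yields experts $g^{(k)}\in\mathcal G^{(k)}$ with $\sum_k\lambda_kg^{(k)}_t=f(x_t)$ for every $t$. When we expand $\ell_t$ around $f(x_t)$, the linear terms cancel. Since $\varepsilon_{k-1}=2\varepsilon_k$,
$$\sum_k\lambda_k\sum_t\ell_t\big(g_t^{(k)}\big)\le\sum_t\ell_t\big(f(x_t)\big)+\sum_{k:\,\Lambda_k<1}\frac{8LT\varepsilon_k^2}{\Lambda_k}.$$

*Part 2: the cost of learning.* A nonnegative concave function is subadditive, so $R(\log|\mathcal G^{(k)}|)\le r_0+\dots+r_k$. The environment does not depend on the draw. The expected cost is therefore at most the left-hand side above plus
$$\sum_{k\ge0}\lambda_k(r_0+\dots+r_k)=r_0+\sum_{k\ge1}\Lambda_kr_k .$$
By the choice of $\Lambda_k$, level $k\ge1$ contributes at most $\varepsilon_k(4r_k+6\sqrt{LTr_k})$ to the two parts together. We have $\varepsilon_k=2(\varepsilon_k-\varepsilon_{k+1})$, and $r_k\le R(H(\varepsilon))$ for $\varepsilon\le\varepsilon_k$. These contributions thus sum to at most the stated integral. ∎

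## 3 Optimality in every feedback model

### 3.1 The price of information

We return to the square loss. A *feedback model* is a set of actions. Each action $a$ consists of a prediction $v_a\in[-1,1]$, a price $c_a\ge0$, and two distributions $P_a^+,P_a^-$ on a finite set of signals. Playing $a$ costs $(v_a-y_t)^2+c_a$. The forecaster observes only a signal drawn from $\frac{1+y_t}2P_a^++\frac{1-y_t}2P_a^-$. We assume that every prediction in $[-1,1]$ is available at price zero, possibly with a useless signal.

For outcomes in $\{-1,1\}$, this allows the signal to depend in any way on the current action and outcome. Our lower bounds use only such outcomes. We write $V_T(\mathcal F)$ for the minimax regret.

Put $P_a=(P_a^++P_a^-)/2$ and $s_a=(P_a^+-P_a^-)/(2P_a)\in[-1,1]$. The signal has law $P_a(z)(1+y_ts_a(z))$, and $\sum_zP_a(z)s_a(z)=0$. The *information* of $a$ is
$$I_a=\sum_zP_a(z)s_a(z)^2\in[0,1].$$
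With $\nu$ ranging over finitely supported distributions on actions, define
$$\kappa(u,\iota)=\inf\big\{\mathbb E_\nu[c_a+(v_a-u)^2]:\ \mathbb E_\nu I_a\ge\iota\big\},\qquad \kappa(\iota)=\sup_{u\in\mathcal Y}\kappa(u,\iota).$$
Both functions are convex and nondecreasing in $\iota$, vanish at $0$, and are infinite for $\iota>1$. We call $\kappa$ the *price of information*, and we set
$$R_T(h)=\min\Big\{T,\ \inf_{\iota>0}\big(T\kappa(\iota)+h/\iota\big)\Big\}.$$

Here are some examples, for $\iota\le1$.

- *Paid labels.* The outcome can be bought at price $1$. Then $\kappa(\iota)=\iota$.
- *Apple tasting.* The outcome is seen only if the prediction is nonnegative. Then $\kappa(\iota)=\iota/4$.
- *One-bit bandit.* For $y=\pm1$, the signal is a bit with mean $(v_a-y)^2/4$. Then $v_a^2\le I_a\le\frac43v_a^2$ and $\frac34\iota\le\kappa(\iota)\le\iota$.
- *Missing labels.* The outcome is seen with probability $n/T$. Then $\kappa$ is zero on $[0,n/T]$ and infinite beyond.

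In the first three cases $R_T(h)\asymp\min\{T,\sqrt{Th}\}$. In the last, $R_T(h)=T\min\{1,h/n\}$.

### 3.2 The minimax regret for a given entropy

**Theorem 2.** *Fix any feedback model and any nonincreasing $H$ with $H(\varepsilon)\ge5\log(4/\varepsilon)$. Let*
$$\Phi_T=\sup_{0<\varepsilon\le1/2}\min\Big\{R_T(H(\varepsilon)),\ \varepsilon\sqrt{T\,R_T(H(\varepsilon))}\Big\}.$$
*Then, for a universal constant $C$,*
$$\Phi_T/40\le\sup_{\mathcal F}V_T(\mathcal F)\le C\,\Phi_T\log(2T),$$
*where the supremum is over all classes with entropy bound $H$. Algorithm 1 attains the upper bound. The lower bound holds even if $H$ is required to bound the sup-norm entropy.*

**Corollary 1.** *Let $H(\varepsilon)=A\varepsilon^{-p}$, with $A$ large enough for Theorem 2 to apply.*

1. *If $R_T(h)\asymp T\min\{1,h/n\}^\theta$ with $n\ge1$, $\theta\in(0,1]$ and $\theta p\neq2$, then $\sup_{\mathcal F}V_T(\mathcal F)\asymp T\big(n^{-2\theta/(2+\theta p)}+n^{-1/p}\big)$.*
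2. *If $p>4$ and at least one action has $I_a>0$, then $\sup_{\mathcal F}V_T(\mathcal F)\asymp T^{1-1/p}$, with constants depending on $A$, $p$ and that action.*

Part 1 gives the middle column of the table. The example of paid labels shows that Part 2 fails for every $p<4$.

The proofs use two elementary lemmas, established in Appendix A.

**Lemma 2.** *Let $\iota>0$ and $b>\kappa(\iota)$.*

1. *For every $w\in\mathbb R$ there are a random action and an observable estimate $\tilde y$ such that, for all $y\in[-1,1]$, the expected cost is at most $(w-y)^2+b+\frac18\mathrm{dist}(w,\mathcal Y)^2$, and*
$$\mathbb E\tilde y=y,\qquad|\tilde y|\le17/\iota,\qquad\mathbb E\tilde y^2\le34/\iota .$$
2. *Regret $Tb+274\log(N)/\iota$ is achievable against any $N$ experts with values in $\mathcal Y$.*

For the lower bounds, fix $u\in\mathcal Y$ and $0<\delta\le r<\frac12$. Let $\tau=1$ if $u\le0$ and $\tau=-1$ otherwise, so that $u+\delta(\tau\pm1)/2\in\mathcal Y$. Write $a_t$ for the forecaster's action and $D_t=c_{a_t}+(v_{a_t}-u)^2$. Taking for $\nu$ the empirical distribution of the actions shows that, on every path,
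$$\sum_tD_t\ge T\,\kappa\Big(u,\frac1T\sum_tI_{a_t}\Big). \tag{4}$$

**Lemma 3.** *Draw inputs $x_t$ and signs $\sigma_t$ in advance, with each $\sigma_t$ marginally uniform. Given these, draw independent $y_t\in\{-1,1\}$ with means $u+r\sigma_t$. Suppose that there is always an $f\in\mathcal F$ with $f(x_t)=u+\delta(\tau+\sigma_t)/2$ for all $t$. Let $\hat\sigma_t$ be the conditional mean of $\sigma_t$ given what the forecaster knows when it acts. Then its regret, averaged over the draw, is at least*
$$\frac{Tr\delta}2+\mathbb E\sum_t\Big(\frac{D_t}2-2r^2\hat\sigma_t^2\Big).$$

**Proof (of Theorem 2).**

*Part 1: upper bound.* The function $R_T$ is concave and nondecreasing, and $R_T(h)\ge\min\{T,h\}$. By Lemma 2, there is a base procedure with curve $\min\{T,275R_T\}$.

Let $\varphi=R_T\circ H$, so that $1\le\varphi\le T$ and $\Phi_T\ge\frac12$. Let $\gamma$ be the smallest number among $\frac12,\frac14,\dots$ such that $\varphi(\gamma)\le4T\gamma^2$. Then $\varphi(\gamma)\le2\Phi_T$. For $\varepsilon\le\gamma/2$ we have $\varphi(\varepsilon)>T\varepsilon^2$, and hence
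$$\sqrt{T\varphi(\varepsilon)}\le\min\{T,\Phi_T/\varepsilon\}.$$
Substituting in (2) gives the upper bound.

*Part 2: a hard class.* Fix $\varepsilon$, and set
$$h=H(\varepsilon),\quad N=\lfloor e^h\rfloor,\quad r^2=\frac{R_T(h)}{10T},\quad\delta=\min\{\varepsilon,r\},\quad\iota=\frac{\log N}{4Tr^2}.$$
Then $\log N\ge4h/5$, so $N^{-1/4}\le\varepsilon/4$ and $h/\iota\le5Tr^2$. The definition of $R_T$ now gives $\kappa(\iota)\ge5r^2$. Choose $u\in\mathcal Y$ with $\kappa(u,\iota)\ge4r^2$.

On $\mathcal X=\{-1,1\}^N$, consider the functions $f_j(x)=u+\delta(\tau+x_j)/2$ for $j\le N$. The sup-norm entropy of this class is at most $h$ at all scales and is zero at scales above $\varepsilon$, so it is bounded by $H$. Draw $j^\star$ and the inputs independently and uniformly, and apply Lemma 3 with $\sigma_t=x_{t,j^\star}$.

Let $E_t$ be the event $\sum_{i<t}I_{a_i}<T\iota$. If $E_{T+1}$ fails, then $\sum_tD_t\ge4Tr^2$ by (4). Otherwise every $E_t$ holds. In both cases,
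$$\sum_t\Big(\frac{D_t}2-2r^2\hat\sigma_t^2\Big)\ge-2r^2\sum_t\hat\sigma_t^2\,\mathbb I_{E_t}. \tag{5}$$

*Part 3: on $E_t$, the forecaster knows almost nothing.* Let $q_t$ be the posterior law of $j^\star$ after $t-1$ rounds. Since $x_t$ is a fresh uniform vector and $\hat\sigma_t=\sum_jq_t(j)x_{t,j}$,
$$\mathbb E\big[\hat\sigma_t^2\mathbb I_{E_t}\big]=\mathbb E\big[\|q_t\|_2^2\,\mathbb I_{E_t}\big]=\mathbb E\big[q_t(j^\star)\mathbb I_{E_t}\big].$$

Let $\mathbb E_0$ refer to outcomes with mean $u$. Let $Z_{t,j}$ be the likelihood ratio of the first $t-1$ rounds under $j^\star=j$, relative to this law. Under $\mathbb E_0$, a round with action $a$ multiplies this ratio by a factor whose conditional second moment is
$$1+r^2\sum_z\frac{P_a(z)s_a(z)^2}{1+us_a(z)}\le e^{2r^2I_a}.$$
Thus $Z_{t,j}^2\exp(-2r^2\sum_{i<t}I_{a_i})$ is a supermartingale, and $\mathbb E_0[Z_{t,j}^2\mathbb I_{E_t}]\le e^{2r^2T\iota}=\sqrt N$. By the Cauchy–Schwarz inequality and $\|q_t\|_2\le1$,
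$$\mathbb E\big[q_t(j^\star)\mathbb I_{E_t}\big]=\frac1N\sum_j\mathbb E_0\big[Z_{t,j}\,q_t(j)\,\mathbb I_{E_t}\big]\le N^{1/4}N^{-1/2}\le\frac\varepsilon4 .$$

Since $r\varepsilon\le\delta/2$, Lemma 3 and (5) give a regret of at least
$$\frac{Tr\delta}2-\frac{Tr^2\varepsilon}2\ge\frac{Tr\delta}4\ge\frac1{40}\min\Big\{R_T(h),\varepsilon\sqrt{TR_T(h)}\Big\}.\qquad∎$$

**Proof (of Corollary 1).** For Part 1, apply (2) with the curve $\min\{T,275R_T\}$ and $\gamma=\frac12n^{-\theta/(2+\theta p)}$. Since $\theta p\ne2$,
$$\int_0^\gamma\min\{1,\varepsilon^{-p}/n\}^{\theta/2}d\varepsilon=O(\gamma^2+n^{-1/p}).$$
The lower bound follows by taking $\varepsilon=\gamma$ and $\varepsilon=\frac12n^{-1/p}$ in $\Phi_T$.

For Part 2, mixing $a$ with a free action gives $\kappa(\iota)\le(c_a+4)\iota/I_a$ for $\iota\le I_a$. Hence $R_T(h)=O(\min\{T,\sqrt{Th}\})$, and the same computation gives the upper bound. For the lower bound, use $R_T(h)\ge\min\{T,h\}$ and $\varepsilon=\frac12T^{-1/p}$. ∎

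## 4 An efficient optimal algorithm for Hölder balls

Let $\beta>0$, $q=\lceil\beta\rceil-1$ and $p=d/\beta$. Let $\mathcal F_\beta$ be the set of functions $[0,1]^d\to\mathcal Y$ whose partial derivatives of order at most $q$ are bounded by $1$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $1$. From now on, constants depend only on $\beta$ and $d$.

For the class used in Theorem 2, a small amount of information is almost worthless. For a Hölder ball, each label helps near the point where it was observed. A forecaster that is linear in the estimates $\tilde y_t$ can exploit this.

### 4.1 Dyadic features with a limited lifetime

Fix $\iota$ with $\kappa(\iota)<\infty$, and put $n=T\iota$ and $\Delta=\rho(n)+T^{-1/p}$. If $\Delta\ge1$, we always predict $0$. Assume from now on that $\Delta<1$.

Level $k$ divides $[0,1]^d$ into $m_k=2^{kd}$ dyadic cubes and has accuracy $\varepsilon_k=2^{-k\beta}$. Let $k_0$ be the last level with $\varepsilon_k\ge\sqrt\Delta$, and let $M$ be the last level with $\varepsilon_k\ge\Delta$. Then $m_M\le T$. For $0\le k\le M$, define
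$$\mu_k=\frac{c\,\varepsilon_k^2}{\Delta\,\omega_k},\qquad\omega_k=2^{-\zeta\beta\min\{|k-k_0|,\,M-k\}},\qquad\zeta=\tfrac12\min\{p,|2-p|,|2-p/2|\},$$
where $c>0$ is a small constant fixed in Appendix B.

Split the successive visits to each level-$k$ cube into *blocks* of $\lceil T/m_k\rceil$ visits. There are at most $2m_k$ blocks at level $k$. Each block has its own $Q=\binom{q+d}d$ coordinates.

The feature vector $\phi_t$ vanishes outside the $M+1$ blocks that contain round $t$. On the level-$k$ block, it lists the monomials of degree at most $q$ in the position of $x_t$ within its cube, rescaled to $[0,1]^d$. Each monomial is multiplied by $\sqrt{\mu_km_k/(QT)}$.

### 4.2 A linear forecaster on these features

> **Algorithm 2.** In round $t$:
>
> 1. Set $A_t=\mathrm{Id}+\sum_{i\le t}\phi_i\phi_i^\top$ and $\tilde w_t=\phi_t^\top A_t^{-1}\sum_{i<t}(2\tilde y_i-\tilde w_i)\phi_i$.
> 2. Play the action of Lemma 2 with $w=\tilde w_t$ and $b=\kappa(\iota)+\Delta$, and record its estimate $\tilde y_t$.

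This is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), run with doubled residuals. The doubling creates a negative term in the regret, which pays for exploration when $\tilde w_t\notin\mathcal Y$. Negative terms are used in a similar way by van der Hoeven et al. (2022). The features have dimension $O(T)$, so a round takes $O(T^2)$ operations besides sampling the action.

**Theorem 3.** *In any feedback model, let*
$$\Psi_T=T^{1-1/p}+T\inf_{\iota\ge0}\big\{\kappa(\iota)+\rho(T\iota)\big\}.$$
*Then $\Psi_T/C\le V_T(\mathcal F_\beta)\le C\,\Psi_T$, where $C$ depends only on $\beta$ and $d$. If $p\in\{2,4\}$, the upper bound carries an extra factor $\log^2(2T)$. Algorithm 2 attains the upper bound when $\iota$ nearly achieves the infimum.*

This gives the last column of the table. For instance, take Lipschitz functions in dimension $d\ge5$. Seeing about $T^{1-1/d}$ of the $T$ labels, chosen at random, already gives the full-information rate.

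The proof explains the two thresholds. Adversarial outcomes cost the trace of the fine-scale Gram matrix, whose behavior changes at $\beta=d/2$. Feedback noise costs only its squared Frobenius norm, whose behavior changes at $\beta=d/4$.

## Appendix A. Proofs of Lemmas 2 and 3

**Proof (of Lemma 2).**

*First claim.* Let $u$ be the projection of $w$ onto $\mathcal Y$. Choose $\nu$ with $\mathbb E_\nu[c_a+(v_a-u)^2]\le b$ and $\iota'=\mathbb E_\nu I_a\ge\iota$.

With probability $1/17$, play $a\sim\nu$, observe the signal $z$, and set $\tilde y=17s_a(z)/\iota'$. Otherwise set $\tilde y=0$ and predict, at price zero, the value $w-(\mathbb E_\nu v_a-w)/16$ clipped to $[-1,1]$.

Clipping can only reduce the loss, and before clipping the prediction has mean $w$. By Jensen's inequality, the expected cost exceeds $(w-y)^2$ by at most
$$\tfrac1{16}\mathbb E_\nu[c_a+(v_a-w)^2]\le\tfrac18\big(b+(w-u)^2\big).$$
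Given $a$, the variable $s_a(z)$ has mean $yI_a$ and second moment at most $2I_a$. The properties of $\tilde y$ follow.

*Second claim.* Let $\eta=\iota/274$, and note that $\iota\le1$. Give expert $g$ a weight proportional to $\exp(-\eta\sum_{i<t}X_{i,g})$, and write $\langle\cdot\rangle_t$ for weighted averages. Apply the first claim with $w_t=\langle g_t\rangle_t\in\mathcal Y$, and set
$$X_{t,g}=(g_t-w_t)(g_t+w_t-2\tilde y_t).$$

Let $U_t=\langle(g_t-w_t)^2\rangle_t$. Then $\langle X_{t,g}\rangle_t=U_t$ and $|\eta X_{t,g}|\le1$. The conditional expectation of $\langle X_{t,g}^2\rangle_t$ is at most $(2+272/\iota)U_t\le U_t/\eta$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$, we get $\mathbb E\log\langle e^{-\eta X_{t,g}}\rangle_t\le0$.

These logarithms telescope to at least $-\log N-\eta\sum_tX_{t,g}$, for each $g$. Finally, $\mathbb EX_{t,g}=(g_t-y_t)^2-\mathbb E(w_t-y_t)^2$, which gives the claim. ∎

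**Proof (of Lemma 3).** We compare both sides with the constant prediction $u$. In each round, the function $f$ improves on it by $r\delta-\delta^2/2\ge r\delta/2$ in expectation. The conditional expected cost of the forecaster exceeds that of $u$ by
$$D_t-2(v_{a_t}-u)r\hat\sigma_t\ge D_t/2-2r^2\hat\sigma_t^2.\qquad∎$$

## Appendix B. Proof of Theorem 3

### B.1 The effect of noise on the linear forecaster

Let $K=(\phi_t^\top\phi_i)_{t,i\le T}$ be the Gram matrix. Let $S$ be the strictly lower triangular matrix with $S_{ti}=\phi_t^\top A_t^{-1}\phi_i$ for $i<t$. Both depend only on the inputs. Put $\chi_t=\phi_t^\top A_t^{-1}\phi_t\le\min\{1,\|\phi_t\|^2\}$.

We use the following bounds of Vovk (2001) and Azoury and Warmuth (2001). For all $y'\in\mathbb R^T$ and all vectors $\vartheta$,
$$\|Sy'-y'\|^2\le\sum_t(\vartheta^\top\phi_t-y_t')^2+\|\vartheta\|^2+\sum_t\chi_ty_t'^2,\qquad\sum_t\chi_t\le\log\det(\mathrm{Id}+K). \tag{6}$$

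**Lemma 4.** *The operator norm of $(\mathrm{Id}+S)^{-1}$ is at most $2$. Moreover, if $K=K'+K''$ with $K',K''$ positive semidefinite, then*
$$\|S\|_F^2\le4\log\det(\mathrm{Id}+K')+4\|K''\|_F^2 .$$

**Proof.** Taking $\vartheta=0$ in (6) gives $y'^\top(\mathrm{Id}+S)y'\ge\frac12\|y'\|^2$, which implies the first claim.

For the second, fix $t$, and let $a=\phi_t^\top A_{t-1}^{-1}\phi_t$ and $a'=\phi_t^\top A_{t-1}^{-2}\phi_t\le a$. The Sherman–Morrison formula gives
$$\sum_{i<t}S_{ti}^2=\frac{a-a'}{(1+a)^2}\le\log(1+a)-\frac{a'}{1+a}.$$
The right-hand side is the increment of $\log\det A_t+\mathrm{tr}(A_t^{-1}-\mathrm{Id})$. Summing over $t$ yields
$$\|S\|_F^2\le\sum_j\psi(e_j(K)),\qquad\psi(x)=\log(1+x)-\frac x{1+x},$$
where $e_1\ge e_2\ge\cdots$ denote eigenvalues.

The function $\psi$ is increasing and at most $\min\{\log(1+x),x^2/2\}$. Hence
$$\psi(x+x')\le\psi(2x)+\psi(2x')\le2\log(1+x)+2x'^2.$$
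We conclude with Weyl's inequality $e_{2j}(K)\le e_{2j-1}(K)\le e_j(K')+e_j(K'')$. ∎

### B.2 Upper bound

Assume first that $p\notin\{2,4\}$. We show that the regret is at most $T\kappa(\iota)+CT\Delta$.

*Part 1: the Gram matrix.* The definition of $\Delta$ gives
$$\Delta^{-p/2}\le n\Delta,\qquad\Delta^{2-p}\le n\Delta,\qquad\Delta^{1-p}\le T\Delta. \tag{7}$$
Write $K=\sum_kK_k$, where $K_k$ comes from level $k$. The entries of $K_k$ are at most $\mu_km_k/T$, and each row has at most $2T/m_k$ nonzero entries. Therefore
$$\mathrm{rank}\,K_k\le2Qm_k,\qquad\mathrm{tr}\,K_k\le\mu_km_k,\qquad\|K_k\|_F\le\mu_k\sqrt{2m_k}.$$

Let $K'=\sum_{k\le k_0}K_k$ and $K''=K-K'$. For $k\le k_0$ we have $\log(1+\mu_k)\le C(1+k_0-k)$. Subadditivity of $\log\det(\mathrm{Id}+\cdot)$ and concavity of the logarithm give
$$\log\det(\mathrm{Id}+K')\le\sum_{k\le k_0}2Qm_k\log(1+\mu_k)\le Cm_{k_0}\le Cn\Delta.$$

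Whenever $|x|>\zeta$, summing a geometric series gives $\sum_{k_0<k\le M}\varepsilon_k^x/\omega_k\le C(\Delta^{x/2}+\Delta^x)$. We apply this with $x=2-p$ and $x=2-p/2$. Since $m_k=\varepsilon_k^{-p}$, (7) yields
$$\mathrm{tr}\,K''\le\sum_{k>k_0}\mu_km_k\le Cc\,(\Delta^{-p/2}+\Delta^{1-p})\le Cc\,T\Delta,$$
$$\|K''\|_F^2\le C(\Delta^{-p/2}+\Delta^{2-p})\le Cn\Delta.$$
Together with Lemma 4 and $n\le T$, this shows that
$$\log\det(\mathrm{Id}+K)\le CT\Delta,\qquad\|S\|_F^2\le Cn\Delta. \tag{8}$$

For $k\le k_0$, the inequalities $\zeta\le p$ and $\varepsilon_k\ge\varepsilon_{k_0}\ge\sqrt\Delta$ give $\mu_km_k\le c\,\varepsilon_k^2\Delta^{-1-p/2}\le c\,\varepsilon_k^2T$. Thus $\|\phi_t\|^2\le\sum_k\mu_km_k/T\le Cc$. We fix $c\le1$ so that this is at most $\frac14$.

*Part 2: the comparator.* Fix $f\in\mathcal F_\beta$. On each level-$k$ cube, let $f_k$ be the Taylor polynomial of $f$ of degree $q$ at the center. Set $f_{-1}=0$. Then $\|f-f_k\|_\infty\le C\varepsilon_k$.

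On a level-$k$ cube, $f_k-f_{k-1}$ is a polynomial bounded by $C\varepsilon_k$. By equivalence of norms, its coefficients in rescaled coordinates are also at most $C\varepsilon_k$. Using these coefficients in every block of the cube, we obtain a vector $\vartheta$ with $\vartheta^\top\phi_t=f_M(x_t)=:F_t$ and
$$\|\vartheta\|^2\le CT\sum_k\varepsilon_k^2/\mu_k\le CT\Delta\sum_k\omega_k\le CT\Delta.$$

*Part 3: the noiseless forecaster.* Define $w$ by $w=Sy'$ with $y'=2y-w$. We have
$$(w_t-y_t')^2-(F_t-y_t')^2=2\big[(w_t-y_t)^2-(F_t-y_t)^2\big]+(w_t-F_t)^2.$$
Since $\chi_t\le\frac14$, we also have $\chi_ty_t'^2\le C\chi_t+\frac12(w_t-F_t)^2$. So (6) and (8) give
$$\sum_t\Big[(w_t-y_t)^2+\tfrac14(w_t-F_t)^2\Big]\le\sum_t(F_t-y_t)^2+CT\Delta.$$
As $|F_t-f(x_t)|\le C\Delta$, it follows that
$$\sum_t\Big[(w_t-y_t)^2+\tfrac18\big(w_t-f(x_t)\big)^2\Big]\le\sum_t\big(f(x_t)-y_t\big)^2+CT\Delta. \tag{9}$$

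*Part 4: the noise.* The variables $\xi_t=\tilde y_t-y_t$ are martingale differences with second moments at most $34/\iota$. Since $\tilde w=S(2\tilde y-\tilde w)$, we have $\tilde w-w=2(\mathrm{Id}+S)^{-1}S\xi$. This vector is centered, and by Lemma 4 and (8),
$$\mathbb E\|\tilde w-w\|^2\le16\cdot\frac{34}\iota\,\|S\|_F^2\le CT\Delta.$$

Because $f(x_t)\in\mathcal Y$, Lemma 2 bounds the expected cost of round $t$ by
$$b+\mathbb E\Big[(\tilde w_t-y_t)^2+\tfrac18\big(\tilde w_t-f(x_t)\big)^2\Big].$$
The sum over $t$ equals $Tb$, plus the left-hand side of (9), plus $\frac98\mathbb E\|\tilde w-w\|^2$. This proves the upper bound.

If $p\in\{2,4\}$, then $\zeta=0$, and each sum over levels may grow by a factor $M+1\le C\log(2T)$. The bound grows by at most the square of this factor. The condition $\|\phi_t\|^2\le\frac14$ can still be met, since $\Delta(M+1)\le C$. ∎

### B.3 Lower bound

Place smooth bumps on disjoint cubes. This gives a constant $c_0\in(0,\frac14]$ with the following property. For every $m\ge1$ and $\delta\le c_0m^{-1/p}$, there are $m$ points on which $\mathcal F_\beta$ realizes every pattern of values $u+\delta(\tau\pm1)/2$.

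Give these points independent uniform signs. Present them one after another, each for $\lceil T/m\rceil$ rounds, stopping at time $T$. We apply Lemma 3 with $\delta\le r\le\frac14$.

*The first term.* Take $m=T$, $r=\frac14$ and $\delta=c_0T^{-1/p}$. Each point appears once, so $\hat\sigma_t=0$. The regret is at least $c_0T^{1-1/p}/8$.

*The second term.* During the visits to one point, $\hat\sigma_t$ is a martingale that starts at $0$. By Bayes' rule, its increment after action $a$ and signal $z$ is
$$\frac{r(1-\hat\sigma_t^2)s_a(z)}{1+(u+r\hat\sigma_t)s_a(z)}.$$
The conditional second moment of this increment is at most $4r^2I_a$. Each point has at most $T/m$ visits after its first. With $W=\sum_tI_{a_t}$, we obtain
$$\sum_t\mathbb E\hat\sigma_t^2\le\frac{4r^2T}m\,\mathbb EW. \tag{10}$$

Let $\rho_*=\inf_\iota\{\kappa(\iota)+\rho(T\iota)\}\in(0,1]$, and define $n_*\ge1$ by $\rho(n_*)=\rho_*/2$. Then $\kappa(n_*/T)\ge\rho(n_*)$, so we can choose $u$ with $\kappa(u,n_*/T)\ge\rho(n_*)/2$. Put
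$$r=\delta=c_1n_*^{-1/(p+2)}\ \text{ if }p\le4,\qquad r=\tfrac14,\ \ \delta=c_1n_*^{-1/(p-1)}\ \text{ if }p>4,$$
and let $m=\lfloor(c_0/\delta)^p\rfloor$. For a small enough constant $c_1\le c_0$, both cases satisfy
$$32r^3n_*\le m\delta,\qquad c_1^2\rho(n_*)\le r\delta\le\rho(n_*)/2 .$$

The function $\kappa(u,\cdot)$ is convex, vanishes at $0$, and is at least $r\delta$ at $n_*/T$. Hence (4) gives, on every path,
$$\sum_tD_t\ge\frac{Tr\delta}2\Big(\frac W{n_*}-1\Big).$$
Combining this with Lemma 3 and (10), the regret is at least
$$\frac{Tr\delta}2+\frac{Tr\delta}4\Big(\frac{\mathbb EW}{n_*}-1\Big)-\frac{8r^4T}m\,\mathbb EW\ \ge\ \frac{Tr\delta}4\ \ge\ \frac{c_1^2}8\,T\rho_* .\qquad∎$$

## Appendix C. The private base procedure of Remark 2

Let $\ell_i(g)=(g(X_i)-Y_i)^2\in[0,\frac94]$ and $\eta=\alpha/18$. Draw $t$ uniformly from $\{1,\dots,n\}$. Draw $g$ and $g'$ independently from the finite class $\mathcal G$, with weights proportional to $\exp(-\eta\sum_{i<t}\ell_i)$, and return $(g+g')/2$. Each draw is an exponential mechanism (McSherry and Talwar, 2007) with privacy parameter $9\eta/2$, so the output is $\alpha$-private.

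The loss is $3$-Lipschitz on $\mathcal Y$. Taking averages and variances under the weights at time $t$, we get
$$-\frac1\eta\log\big\langle e^{-\eta\ell_t}\big\rangle_t\ge\langle\ell_t\rangle_t-9\eta\,\mathrm{Var}_t\big(g(X_t)\big)\ge\langle\ell_t\rangle_t-\frac12\mathrm{Var}_t\big(g(X_t)\big)=\Big\langle\ell_t\Big(\frac{g+g'}2\Big)\Big\rangle_t .$$
The left-hand sides sum to at most $\min_g\sum_t\ell_t(g)+\eta^{-1}\log|\mathcal G|$. Taking expectations and dividing by $n$ bounds the expected excess risk by $18\log|\mathcal G|/(n\alpha)$. ∎
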